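# A One-Tree Proof of the Main Bound for Conditional Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Zimin and Lampert on *conditional risk minimization*, which bounds the uniform deviation of a data-weighted empirical risk from the next-step risk of a stochastic process. The setting is theirs: losses in $[0,1]$, weights built from an M-bound, and the customary measurability conventions. We write each martingale difference as the conditional expectation of a single signed loss on a random tree, and then estimate one exponential moment. No symmetrization lemma or martingale concentration theorem is invoked. The resulting bound is slightly stronger than the original: its polynomial prefactor disappears and the price of discretization is halved.

## 1 Introduction

When data are independent and identically distributed, every observation is equally informative about the next one. For a time series this is no longer so. The quantity of interest is then the *conditional risk*, the expected loss on the next point given the past. To estimate it, one should favor the time steps whose conditional distribution resembled the current one.

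[Zimin and Lampert, 2017] developed a theory of learnability from this idea. Their main result is a finite-sample bound for a weighted empirical risk with losses in $[0,1]$. The weights depend on the data through an *M-bound*, an upper bound of a particular form on the distances between conditional distributions. Any proof has to overcome two obstacles. The deviations must be controlled uniformly over a hypothesis class by sequential covering numbers, and the weights are random, as is the sum that normalizes them.

In this work we handle both obstacles with one calculation. We generate the process along a random path in a binary tree and, at each step, look only at the right child of the current node. With probability one half this child is the next observation, and otherwise it is a fresh sample from the same conditional distribution. A signed loss at this one point therefore has the required martingale difference as its conditional mean. What remains is to bound one exponential moment in two ways, given the tree and given the path.

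Under the usual measurability conventions, stated in Section 3.1, this proves the theorem for all of its parameter values, with better constants. The complete proof is in Section 5 and relies on no earlier result of the theory.

## 2 Related work

Sequential covering numbers and the uniform martingale law of large numbers are due to [Rakhlin et al., 2015]. The random tree that we use goes back to [Rakhlin et al., 2011], where it appears as a pair of trees linked by a selector function. The points next to a path in it form a decoupled tangent sequence in the sense of [de la Peña and Giné, 1999]. A direct, pathwise use of this fact, still with pairs of points, can be found in [Bullins et al., 2026]. Tail bounds with offsets, based on pairs of trees and a tail comparison lemma, were obtained by [Rakhlin and Sridharan, 2015].

The closest argument to ours, and the shortest we know for a bound of this type, is that of [Kuznetsov and Mohri, 2015]; see Theorem 1 in [Kuznetsov and Mohri, 2018]. It treats deterministic weights, for which it already gives constants of the form we obtain. Random weights were treated by [Zimin and Lampert, 2017], and a bound with the same right-hand side appears in [Zimin and Lampert, 2018]. The latter paper also works with the pair of trees and selectors. We did not have access to the supplement of the 2017 paper, so the step-by-step comparison in Section 5.3 is with Kuznetsov and Mohri.

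Two further ideas are borrowed. First, [Wang and Mao, 2023] express an expected generalization gap through only one point of each pair in a supersample, and [Futami and Fujisawa, 2026] give a sequential version with predictable weights. Both use this identity to bound the expected gap of a given learner by mutual information. We use it conditionally on the whole trajectory, which allows a supremum and an exponential to be applied to it. Second, subtracting a random variance term inside the exponent is a standard way to bound ratios [de la Peña, 1999, Howard et al., 2020]. Our contribution is the short proof that results from combining these ideas.

## 3 Learnability of Stochastic Processes

The definitions in this section and the next follow [Zimin and Lampert, 2017].

### 3.1 Conditional risk minimization problem

Let $\mathbf z_1,\mathbf z_2,\dots$ be a process with values in a measurable space $\mathcal Z$, and write $\mathbf z_{1:t}=(\mathbf z_1,\dots,\mathbf z_t)$. For $t\ge0$, let $P_t(\cdot\mid \mathbf z_{1:t})$ be the conditional distribution of $\mathbf z_{t+1}$. Each hypothesis $h\in\mathcal H$ has a measurable loss $\ell(h,\cdot):\mathcal Z\to[0,1]$, and $\mathcal L(\mathcal H)$ is the set of these functions. The conditional risk is

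$$R_t(h)=\int \ell(h,z)\,P_t(dz\mid\mathbf z_{1:t}).$$

We make explicit two conventions that are customary in this literature. The $P_t$ are probability kernels, and the suprema over $\mathcal H$ that occur below are measurable. The second holds, for instance, if $\mathcal H$ is countable, or if every loss is the pointwise limit of a sequence from a fixed countable subset of $\mathcal L(\mathcal H)$.

**Definition 1 (Learnability).** An algorithm that computes $h_n$ from $\mathbf z_{1:n}$ is a *limit learner* for a class of processes if $R_n(h_n)-\inf_h R_n(h)\to0$ in probability for each process in the class.

A *tree* of depth $n$ is a sequence $x=(x_1,\dots,x_n)$ in which $x_t$ is a function of the signs $\epsilon_{1:t-1}\in\{\pm1\}^{t-1}$. We write $x_t(\epsilon)$ for its value along the path $\epsilon\in\{\pm1\}^n$.

**Definition 2 (Sequential cover).** A set $V$ of real-valued trees is a *$\beta$-cover* of a function class $\mathcal F$ on a $\mathcal Z$-valued tree $x$ if, for every $f\in\mathcal F$ and every path $\epsilon$, some $v\in V$ satisfies $|f(x_t(\epsilon))-v_t(\epsilon)|\le\beta$ for all $t\le n$. The number $\mathcal N_\infty(\mathcal F,\beta,n)$ is the supremum, over trees $x$ of depth $n$, of the smallest size of such a cover.

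We abbreviate $\mathcal N=\mathcal N_\infty(\mathcal L(\mathcal H),\beta,n)$. Bounds involving $\mathcal N$ are vacuous when it is infinite.

### 3.2 Empirical risk minimization

Given weights $w_t\ge0$ that sum to one, empirical risk minimization (ERM) outputs a minimizer $h_n$ of $\hat R_n(h)=\sum_{t=1}^n w_t\ell(h,\mathbf z_t)$. Its excess risk is at most $2\sup_h|\hat R_n(h)-R_n(h)|$. With the *pairwise discrepancies* $d_{i,j}=\sup_h|R_i(h)-R_j(h)|$, the triangle inequality gives

$$\sup_h|\hat R_n(h)-R_n(h)|\le\sup_h\Big|\sum_{t=1}^n w_t\big(\ell(h,\mathbf z_t)-R_{t-1}(h)\big)\Big|+\sum_{t=1}^n w_t\,d_{t-1,n}.\tag{1}$$

The second term is controlled by assumptions on the process. The work lies in the first.

## 4 Our contribution

We derive both theorems of [Zimin and Lampert, 2017] from a single lemma. Theorem 2 is the main one, and it needs no assumption on the growth of the covering numbers.

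### 4.1 Convergent case

**Definition 3.** The discrepancies are *convergent* if for all $\varepsilon,\delta>0$ there are $t_0<n_0$ such that $\mathbb P[d_{t,n}>\varepsilon]\le\delta$ whenever $n\ge n_0$ and $t_0\le t<n$.

**Theorem 1.** *Suppose that $\mathcal L(\mathcal H)$ has finite sequential fat-shattering dimension at every positive scale. Then ERM with $w_t=1/n$ is a limit learner for any class of processes with convergent discrepancies.*

The definition of this dimension and the proof are in the supplementary material.

### 4.2 Non-convergent case

**Definition 4 (M-bound).** An *M-bound* consists of random variables $M_{t,j}$ for $t\ge0$ and $j\ge1$, random indices $J_n\in\{1,2,\dots\}$, and constants $\Delta_n$, such that

1. $M_{t,j}$ is a measurable function of $\mathbf z_{1:t}$;
2. $d_{t-1,n}\le\Delta_n+M_{t-1,J_n}$ for $1\le t\le n$.

For a measurable smoothing function $g_n:\mathbb R\to[0,1]$, put

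$$w_t=\frac{g_n(M_{t-1,J_n})}{\sum_{s=1}^n g_n(M_{s-1,J_n})},\qquad \Lambda_n=\sum_{t=1}^n w_tM_{t-1,J_n}.\tag{2}$$

If the denominator vanishes, take $w_t=1/n$. This choice plays no role in the bound.

**Definition 5 (Exceptional set).** The *exceptional set* is the complement of

$$E_{k,m}=\Big\{J_n\le k\ \text{ and }\ \sum_{t=1}^n g_n(M_{t-1,J_n})\ge m\Big\}.$$

**Theorem 2.** *In the setting of Section 3.1, fix an M-bound and use the weights (2). For all $n,k,m\ge1$ and $0\le2\beta\le\alpha$,*

$$\mathbb P\Big[\sup_h|\hat R_n(h)-R_n(h)|-\Delta_n-\Lambda_n\ge\alpha\Big]\le 2k\,\mathcal N e^{-\frac12m(\alpha-2\beta)^2}+\mathbb P[E_{k,m}^c].\tag{3}$$

The original theorem assumes $\alpha\in[0,1]$ and $\beta\in[0,\alpha/4]$, and bounds the same probability by

$$\frac{2k\,\mathcal N}{(\alpha-4\beta)^2}\,e^{-\frac12m(\alpha-4\beta)^2}+\mathbb P[E^c_{k,m}].\tag{4}$$

In that range $0\le\alpha-4\beta\le\min\{1,\alpha-2\beta\}$, so (3) implies (4).

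**Example.** *Take a time-homogeneous Markov chain on the states $1,\dots,K$, with the $K$ constant predictors and the 0-1 loss. An M-bound is given by $M_{0,j}=1$, $M_{t,j}=\mathbb I[\mathbf z_t\ne j]$, $J_n=\mathbf z_n$ and $\Delta_n=0$. With $g_n(u)=\mathbb I[u=0]$, the estimator averages over the steps that followed earlier visits to the current state. For $k=K$ and $\beta=0$, the first term in (3) is at most $2K^2e^{-m\alpha^2/2}$.*

**Corollary 1.** *Suppose that $\mathcal L(\mathcal H)$ has finite sequential fat-shattering dimension at every positive scale, and that the weights (2) can be computed from the sample. Suppose also that, for every process in a class, $\Delta_n+\Lambda_n\to0$ in probability and there are $k_n,m_n$ with $\mathbb P[E^c_{k_n,m_n}]\to0$ and $m_n/\log(nk_n)\to\infty$. Then ERM with these weights is a limit learner for the class.*

The corresponding corollary in [Zimin and Lampert, 2017] asks only for $m_n/\log n\to\infty$. Some restriction on $k_n$ is necessary, as an example in the supplementary material shows.

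## 5 Controlling the uniform deviations

### 5.1 Predictable weights

**Lemma 1.** *Let $a_t\in[0,1]$ be a measurable function of $\mathbf z_{1:t-1}$ for each $t\le n$, and set*

$$A=\sum_{t=1}^n a_t,\qquad D=\sup_h\Big|\sum_{t=1}^n a_t\big(\ell(h,\mathbf z_t)-R_{t-1}(h)\big)\Big|.$$

*For all $m>0$ and $0\le2\beta\le\alpha$,*

$$\mathbb P[A\ge m,\ D\ge\alpha A]\le2\,\mathcal N e^{-\frac12m(\alpha-2\beta)^2}.$$

*Proof.* The claim depends only on the law of $\mathbf z_{1:n}$, so we may generate the process as follows. For each sign string $\sigma$ of length $t=1,\dots,n$, in order of increasing length, draw a point

$$y_\sigma\sim P_{t-1}(\cdot\mid y_{\sigma_{1:1}},\dots,y_{\sigma_{1:t-1}})$$

with fresh randomness. Let $\epsilon\in\{\pm1\}^n$ be uniform and independent of the array $y$. Put

$$\mathbf z_t=y_{\epsilon_{1:t}},\qquad x_t=y_{(\epsilon_{1:t-1},+1)}.$$

For each fixed value of $\epsilon$, the path $\mathbf z=\mathbf z_{1:n}$ is drawn by the rule of the original process. Hence $\mathbf z$ has the right law and is independent of $\epsilon$. With $\mathcal F=\{\pm(2\ell(h,\cdot)-1):h\in\mathcal H\}$ and $\lambda=\alpha-2\beta\ge0$, define

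$$S=\sup_{f\in\mathcal F}\sum_{t=1}^n a_t\epsilon_tf(x_t),\qquad W=\exp\big(\lambda(S-2\beta A)-\tfrac12\lambda^2A\big).$$

**Given the path, $W$ is large on the event in question.** Condition on $\mathbf z$, which fixes the $a_t$ and leaves the signs uniform. If $\epsilon_t=+1$, then $x_t=\mathbf z_t$. If $\epsilon_t=-1$, then $x_t$ is a draw from $P_{t-1}(\cdot\mid\mathbf z_{1:t-1})$ that the path never uses, so this is also its law given $\mathbf z$. Therefore

$$\mathbb E\big[\epsilon_t\big(2\ell(h,x_t)-1\big)\,\big|\,\mathbf z\big]=\tfrac12\big(2\ell(h,\mathbf z_t)-1\big)-\tfrac12\big(2R_{t-1}(h)-1\big)=\ell(h,\mathbf z_t)-R_{t-1}(h).\tag{5}$$

This is an integral against an explicit conditional law, so it holds for all $h$ at once. Multiplying by $\pm a_t$, summing and taking the supremum gives $\mathbb E[S\mid\mathbf z]\ge D$. On the event $\{A\ge m,\ D\ge\alpha A\}$ we have $D-2\beta A\ge\lambda A$, and Jensen's inequality yields

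$$\mathbb E[W\mid\mathbf z]\ge e^{\lambda^2A/2}\ge e^{\lambda^2m/2}.\tag{6}$$

**Given the array, $W$ is small on average.** Fix $y$. Now $x_t$ and $a_t$ are functions of $\epsilon_{1:t-1}$, so $x$ is a tree. Take a smallest $\beta$-cover of $\mathcal L(\mathcal H)$ on $x$, clip its values to $[0,1]$, and apply the maps $u\mapsto\pm(2u-1)$. The result is a $2\beta$-cover $V$ of $\mathcal F$ with values in $[-1,1]$ and $|V|\le2\mathcal N$. Thus $S-2\beta A\le\max_{v\in V}\sum_ta_t\epsilon_tv_t$, and

$$W\le\sum_{v\in V}\prod_{t=1}^n\exp\big(\lambda a_t\epsilon_tv_t-\tfrac12\lambda^2a_t\big).$$

The average of the $t$-th factor over $\epsilon_t$ is $\cosh(\lambda a_tv_t)\,e^{-\lambda^2a_t/2}$. This is at most $1$, because $\cosh u\le e^{u^2/2}$ and $a_t^2v_t^2\le a_t$. Averaging over $\epsilon_n,\dots,\epsilon_1$ in turn gives $\mathbb E[W\mid y]\le2\mathcal N$ for every $y$, and so $\mathbb E W\le2\mathcal N$.

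By (6) and Markov's inequality applied to $\mathbb E[W\mid\mathbf z]$, the event has probability at most $2\mathcal Ne^{-\lambda^2m/2}$. ∎

The variable $W$ does not involve the cover, so $V$ need not be chosen measurably in $y$.

### 5.2 Weights from an M-bound

*Proof of Theorem 2.* For a fixed index $j$, the weights $a_t=g_n(M_{t-1,j})$ satisfy the assumption of Lemma 1. Let $A_j$ and $D_j$ be the corresponding quantities. On $E_{k,m}\cap\{J_n=j\}$ we have $A_j\ge m$, and the first term on the right of (1) equals $D_j/A_j$. The second term is at most $\Delta_n+\Lambda_n$ by Definition 4. The event in (3) is therefore contained in

$$E^c_{k,m}\ \cup\ \bigcup_{j\le k}\{A_j\ge m,\ D_j\ge\alpha A_j\}.$$

Lemma 1 and a union bound complete the proof. ∎

### 5.3 Comparison with the two-tree argument

For deterministic weights, [Kuznetsov and Mohri, 2018] apply Jensen's inequality to introduce the differences $f(\mathbf z'_t)-f(\mathbf z_t)$ with a tangent sequence $\mathbf z'$. Before a cover can be used, they take four more steps:

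1. a separately proved symmetrization lemma moves the differences onto a pair of trees;
2. the supremum is split into one supremum for each tree;
3. Young's inequality separates the two exponentials;
4. a symmetry argument identifies the two resulting terms.

The construction of $x$ and the identity (5) replace all four. Jensen's inequality, the union bound over a cover and the estimate of the hyperbolic cosine are common to both proofs.

Random weights, which that argument does not cover, require no further step here. Each $a_t$ is known given the path, and is predictable given the array, which is all that the two halves of the proof use. Since $A$ sits inside the exponent, we need neither a union bound over its possible values nor a self-normalized inequality.

## 6 Conclusion

We proved the main bound of conditional risk minimization, in a slightly stronger form, by conditioning one random variable in two ways. The proof uses the M-bound only to bound the discrepancy term and to provide $k$ predictable weight sequences. Lemma 1 can therefore be used for any other weighting scheme that selects, after seeing the data, among finitely many predictable sequences in $[0,1]$.

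## Supplementary material

Nothing in this part is needed for Theorem 2.

**Growth of covering numbers.** The sequential fat-shattering dimension $\mathrm{fat}_\beta(\mathcal F)$ is the largest depth of a $\mathcal Z$-valued tree $x$ for which some real-valued tree $s$ has the following property: for every path $\epsilon$, there is $f\in\mathcal F$ with $\epsilon_t\big(f(x_t(\epsilon))-s_t(\epsilon)\big)\ge\beta/2$ for all $t$. For classes with values in $[-1,1]$ and $0<\beta\le1$, [Rakhlin et al., 2015] prove

$$\mathcal N_\infty(\mathcal F,\beta,n)\le(2en/\beta)^{\mathrm{fat}_\beta(\mathcal F)}.$$

Under the assumption of Theorem 1 and Corollary 1, it follows that $\log\mathcal N=O(\log n)$ for each fixed $\beta\in(0,1]$.

**Proof of Theorem 1.** Fix $\alpha\in(0,1]$ and apply Lemma 1 with $a_t=1$, $m=n$ and $\beta=\alpha/4$. The first term on the right of (1) is at least $\alpha$ with probability at most $2\mathcal Ne^{-n\alpha^2/8}$, which tends to zero. For the second term, take $\varepsilon,\delta,t_0,n_0$ as in Definition 3. Since $d_{t,n}\le1$, for $n\ge n_0$ we have

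$$\mathbb E\Big[\frac1n\sum_{t=0}^{n-1}d_{t,n}\Big]\le\frac{t_0}{n}+\varepsilon+\delta.$$

As $\varepsilon$ and $\delta$ are arbitrary, this term tends to zero in mean. Both terms thus vanish in probability, and so does the excess risk. ∎

**Proof of Corollary 1.** Fix $\alpha\in(0,1]$ and take $\beta=\alpha/4$. The logarithm of the first term on the right of (3) is $\log k_n+O(\log n)-m_n\alpha^2/8$, which tends to $-\infty$. The second term vanishes by assumption. Since $\Delta_n+\Lambda_n\to0$ in probability, the uniform deviation and the excess risk also tend to zero in probability. ∎

**Why $k_n$ must be restricted.** Let the $\mathbf z_t$ be independent Bernoulli variables with mean $1/3$, and use the constant predictors $0$ and $1$ with the 0-1 loss. All discrepancies are zero. Set $M_{t-1,j}=1-b_t(j-1)$, where $b_t(i)$ is the coefficient of $2^{t-1}$ in the binary expansion of $i$. Together with $\Delta_n=0$ and $J_n=1+\sum_{t\le n}2^{t-1}\mathbf z_t$, this is an M-bound, and $M_{t-1,J_n}=1-\mathbf z_t$.

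Take $g_n(u)=\mathbb I[u=0]$, $k_n=2^n$ and $m_n=\lceil n/4\rceil$. Then $\Lambda_n\to0$ almost surely, $\mathbb P[E^c_{k_n,m_n}]\to0$ and $m_n/\log n\to\infty$. However, once a $1$ has been observed, all the weight lies on observations equal to $1$. From then on ERM predicts $1$, and its excess risk stays at $1/3$.
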